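# Polynomial Inequalities Between the $L^1$ Norms of Higher Order Derivatives Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrals $J_i(x)=\int (x^{(i)\top}x^{(i)})^{1/2}dt$ are the simplest square root objectives involving higher order derivatives. Describing their joint range is Kolmogorov's problem on norms of derivatives in the $L^1$ metric. It is proved that no algorithm decides whether a given integer polynomial in $J_0(x),\dots,J_{161}(x)$ is nonnegative for all smooth compactly supported $x$. The main step is an explicit family of linear inequalities between $J_0,\dots,J_8$ whose failure detects the even integers. It follows that, on the real line, the range of $(J_0,\dots,J_r)$ defines the integers when $r\ge8$. It also follows that no duality theory with finite, mechanically checkable certificates yields all valid polynomial inequalities between these objectives.

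**2020 Mathematics Subject Classifications:** Primary 26D10, 03D35; Secondary 49N15, 90C29.

**Key Words and Phrases:** Multiobjective variational problem; Square root term; Kolmogorov's problem; Duality; Hilbert's tenth problem.

## 1. Introduction

Duality for variational problems containing the square root of a quadratic form was developed by Chandra, Craven and Husain [4]. Husain, Ahmed and Mattoo [8] treated several such objectives together with higher order derivatives, and proposed the study of fractional analogues. The purpose of a dual problem in this setting is to certify that certain objective values cannot be attained together. One therefore wants to know whether the set of attainable values can be described, and whether every true bound on it has a certificate.

When the objectives are the norms of the derivatives of one function, the description of this set is known as Kolmogorov's problem. Kolmogorov [10] solved it for three uniform norms on the line. Rodov, Dzyadyk and Dubovik, and Babenko and Kovalenko [2] settled particular systems of four or five uniform norms. These results are reviewed in [1], which treats multiply monotone functions. Domar [6] studied the dual representation behind Kolmogorov's inequality. Stein [12] showed that the same three-term inequality holds in $L^1$, where it remains sharp [5]. We know of no description of the attainable set in $L^1$ for an arbitrary number of derivatives.

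In this paper we show that the $L^1$ problem is algorithmically unsolvable in the following sense. On any open interval, for smooth compactly supported functions, the validity of polynomial inequalities between the $L^1$ norms of the derivatives of orders $0,\dots,161$ is undecidable (Theorem 5.1). By contrast, for $L^2$ norms on the line the same question is decidable in every order (Section 6).

The proof is a reduction from Hilbert's tenth problem. Replacing integer unknowns by real unknowns close to integers is an idea of Richardson [11]. The use of an inequality that is tight only at points indexed by integers is borrowed from Hatami and Norine [7]; see also [3]. The difficulty here is to find such an inequality, since the problem on the line is invariant under dilations and contains no visible integer. We obtain one by combining three Landau type inequalities at widely separated scales. The integer is, in effect, the number of triangular pulses in a nearly optimal function.

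## 2. Pre-requisites

Let $I\subseteq\mathbb R$ be a nonempty open interval, bounded or not. Let $\mathcal D(I,\mathbb R^n)$ be the space of smooth functions with compact support in $I$, extended by zero, and put $\mathcal D=\mathcal D(\mathbb R,\mathbb R)$. We write $\|f\|=\int|f|\,dt$, $f_\pm=\max(\pm f,0)$ and
$$J_i(x)=\|x^{(i)}\|=\int_I\big(x^{(i)}(t)^\top x^{(i)}(t)\big)^{1/2}dt .$$
These are objectives of the type considered in [8]. The state is $(x,x',\dots,x^{(r)})$, the smooth parts vanish, and the matrices $B^i$ are coordinate projections.

**Definition 2.1.** The *attainable set* is
$$\mathcal K_r=\{(J_0(x),\dots,J_r(x)):x\in\mathcal D(I,\mathbb R^n)\}.$$
A polynomial $P\in\mathbb Z[M_0,\dots,M_r]$ is *valid* if $P\ge0$ on $\mathcal K_r$.

We use the following theorem of Matiyasevich, whose proof is published in [9].

**Lemma 2.1** ([9]). *No algorithm decides, given $Q\in\mathbb Z[z_1,\dots,z_9]$, whether $Q$ has a zero in positive integers.*

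For $\tau>0$ put
$$D_\tau(f)=\frac1\tau\|f\|-\|f'\|+\frac\tau2\|f''\|,\qquad D^+(f)=\|f\|-\|f'\|+\frac14\|f''\|.$$
Let $\Delta(t)=(1-|t|)_+$. Fix an even $\theta\in\mathcal D$ with $\theta\ge0$, $\int\theta=1$ and support in $[-1,1]$, and put $\theta_w(t)=w^{-1}\theta(t/w)$.

The letter $K$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. Sections 3 and 4 concern scalar functions on $\mathbb R$, except in Theorem 4.3.

## 3. Optimality

This section treats three auxiliary extremal questions. The first lemma constructs a multiplier for Landau's inequality on the set where a function is positive. The multiplier can approach the value $\frac12$ only near well separated points.

**Lemma 3.1.** *Let $\delta>0$ be sufficiently small, let $f\in\mathcal D$, and let $\psi$ be continuous with $|\psi|\le m\le\delta^2$. There are a bounded measurable function $E\ge0$, vanishing outside $\{f>0\}$, and a finite set $C$ with the following properties.*

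(a) $\displaystyle\int_{f>0}|f'|\le\int(1-\psi)f_+-\int Ef''$.

(b) *The intervals $|t-c|<1-K\delta$, $c\in C$, are disjoint and lie in $\{f>0\}$. Also $E(t)\ge\frac14$ whenever $\operatorname{dist}(t,C)\le\frac1{50}$.*

(c) *For each $t$, either $E(t)\le\frac12-\delta^2$, or there is $c\in C$ with $|t-c|\le K\delta^2$ and*
$$E(t)\le\tfrac12-(1-K\delta)|t-c|+\tfrac12(\psi*\Delta)(c)+K\delta m .$$

*Proof.* On a component $(a,b)$ of $\{f>0\}$ choose $G$ and $V$ with $G'=\operatorname{sign}f'$ and $V''=1-\psi$. Let $H$ be the greatest convex minorant of $G+V$ on $[a,b]$, and put $E=G+V-H$. This function is Lipschitz and nonnegative, and it vanishes at $a$ and $b$. Integration by parts gives
$$\int_a^b|f'|=\int_a^b(E'-V'+H')f'=-\int_a^bEf''+\int_a^b(1-\psi)f-\int_a^bf\,dH' .$$
The last integral is nonnegative. We show below that $E$ is uniformly bounded, so summing over the components gives (a).

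Let $(\alpha,\alpha+L)$ be a component of $\{E>0\}$ inside $(a,b)$. Then $H$ is affine on it. For $t$ in this interval put $p=t-\alpha$ and $q=L-p$. Let $\Gamma(t,\cdot)$ be Green's function of the interval, that is, the tent with vertex at $t$, height $pq/L$ and integral $pq/2$. If $\bar G$ is the chord of $G$ over the interval, then
$$E(t)=G(t)-\bar G(t)-\int\Gamma(t,u)(1-\psi(u))\,du. \tag{3.1}$$

Since $|G'|\le1$, the graph of $G$ lies below the line of slope $1$ through its left end and the line of slope $-1$ through its right end. Let $c$ be the abscissa where these lines meet. Then $G(t)-\bar G(t)\le2\Gamma(t,c)$. In particular
$$0<E(t)\le pq\Big(\frac2L-\frac{1-m}2\Big).$$
Hence $L<5$, the function $E$ is uniformly bounded, and $\int\Gamma(t,u)|\psi(u)|\,du\le4m$.

Put $\xi=(q-p)/L$ and $\zeta=L/2-1$. We have $2\Gamma(t,c)\le2pq/L-(1-|\xi|)|t-c|$, and therefore
$$E(t)\le\tfrac12(1-\xi^2)(1-\zeta^2)-(1-|\xi|)|t-c|+\int\Gamma(t,u)\psi(u)\,du. \tag{3.2}$$
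Suppose $E(t)>\frac12-\delta^2$. Then $(1-\xi^2)(1-\zeta^2)>1-10\delta^2$, so $|\xi|,|\zeta|\le4\delta$. It follows that $p,q=1+O(\delta)$ and $|t-c|=O(\delta^2)$. Consequently
$$\|\Gamma(t,\cdot)-\tfrac12\Delta(\cdot-c)\|=O(\delta),$$
and (3.2) gives the inequality in (c).

Let $C$ consist of the points $c$ belonging to the components that contain such a $t$. These components are disjoint and extend $1+O(\delta)$ to each side of $c$. Thus $C$ is finite and the first assertion of (b) holds. On these components $|E'|\le4$ by (3.1), which gives the second assertion. ∎

For $\psi=0$ we have $E\le\frac12$. A dilation then gives
$$\int_{f>0}|f'|\le\frac1\tau\|f_+\|+\frac\tau2\int_{f>0}|f''|\qquad(\tau>0). \tag{3.3}$$
Adding (3.3) for $f$ and $-f$ recovers the classical inequality $D_\tau(f)\ge0$.

The next lemma provides a primal and dual pair for the problem of rounding the vertex of a triangle at least $L^2$ cost. Put $\kappa=\frac2{945}\left(\frac83\right)^5$.

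**Lemma 3.2.** *For $b\ge0$ let*
$$Z_b(u)=-\tfrac{32}{81}b^3+\tfrac12bu^2-\tfrac16|u|^3\quad\text{if }|u|\le\tfrac83b,\qquad Z_b(u)=0\quad\text{otherwise}.$$
*Then $Z_b$ is Lipschitz. The distribution $Z_b''$ consists of the density $b-|u|$ on $|u|<\frac83b$ and the masses $\frac89b^2$ at $\pm\frac83b$. In particular $Z_b''\ge b-|u|$ on $\mathbb R$. There is an even function $\gamma_b\ge0$, supported in $|u|\le\frac83b$, such that $\gamma_b''=Z_b$, $\int\gamma_b=O(b^6)$ and*
$$\int(b-|u|)\gamma_b(u)\,du=\int Z_b^2=\kappa b^7. \tag{3.4}$$

*Proof.* Let $b>0$. With $t=3|u|/(8b)$ we have $Z_b=\frac{32}{81}b^3(-1+9t^2-8t^3)$. This vanishes at $t=1$, and differentiation gives $Z_b''$. The primitive of the bracket that vanishes at $0$ is $-t(1-t)^2(1+2t)$. It is nonpositive on $[0,1]$ and vanishes at $1$, so a second integration gives $\gamma_b$. The first equality in (3.4) follows by integrating by parts twice. The second follows from $\int_0^1(-1+9t^2-8t^3)^2dt=\frac{12}{35}$. ∎

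The integers enter through a packing problem. For $\lambda\ge1$ define
$$U(s)=(|\cdot|*\Delta)(s)=|s|+\tfrac13(1-|s|)_+^3,\qquad\phi(s)=(\lambda-U(s))_+^7,$$
$$F(\lambda)=\sum_{i\in\mathbb Z}\phi(2i),\qquad\bar F(\lambda)=\big(\lambda-\tfrac13\big)^7+32\big(B_8(\lambda/2)-B_8(0)\big),$$
where $B_8$ is the Bernoulli polynomial. Thus $\bar F\in\mathbb Q[\lambda]$, and $(2/3)^7\le F(\lambda)\le K\lambda^8$.

**Theorem 3.1 (Optimal Packing).** *Let $\lambda\ge1$.*

(a) *If the points of a finite set $S\subset\mathbb R$ are at mutual distances at least $2$, then $\sum_{s\in S}\phi(s)\le F(\lambda)$.*

(b) *We have $\bar F(\lambda)-F(\lambda)\ge\operatorname{dist}(\lambda,2\mathbb Z)^2$, and $\bar F(\lambda)=F(\lambda)$ if $\lambda$ is an even integer.*

*Proof.* (a) Put $\Phi(s)=\sum_i\phi(s+2i)$. The function $\phi$ is even and nonincreasing on $[0,\infty)$. Hence the sum over $S$ is at most $\Phi(|s|)$ if $S$ contains a point $s\in[-1,1]$, and at most $\Phi(1)$ otherwise. It suffices to show that $\Phi'\le0$ on $[0,1]$.

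For any real $y$, the function $s\mapsto(y+s)_+^6-(y-s)_+^6$ is convex on $[0,1]$ and vanishes at $0$. It is therefore at most $s$ times its value at $1$. So
$$\Phi'(s)-\phi'(s)\le7s\sum_{i\ge1}\big[(\lambda-2i+1)_+^6-(\lambda-2i-1)_+^6\big]=7s(\lambda-1)^6 .$$
On $[0,1]$ we have $U\le1$ and $U'(s)=s(2-s)\ge s$. Thus $\phi'(s)\le-7s(\lambda-1)^6$, as required.

(b) Let $z$ be the fractional part of $\lambda/2$. The identity $B_8(y+1)-B_8(y)=8y^7$ gives
$$F(\lambda)=\big(\lambda-\tfrac13\big)^7+32\big(B_8(\lambda/2)-B_8(z)\big).$$
With $w=z(1-z)$ we obtain
$$\bar F(\lambda)-F(\lambda)=32\big(B_8(z)-B_8(0)\big)=32w^2\big(w^2+\tfrac43w+\tfrac23\big).$$
Both claims follow, because $w\ge\frac14\operatorname{dist}(\lambda,2\mathbb Z)$. ∎

## 4. Duality for a Weighted Sum of the Objectives

Throughout this section $\nu_0$ is a sufficiently large absolute integer, and
$$\nu\ge\nu_0,\qquad1\le\lambda\le\nu,\qquad\delta=\nu^{-21},\qquad\varepsilon=\delta^3,\qquad T=\delta^{-10},\qquad h=\delta^{100}. \tag{4.1}$$
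We consider three linear combinations of $J_0,\dots,J_8$:
$$\begin{aligned}
\mathcal A(x)&=D_T(x)+\varepsilon^{-1}D^+(x'')+\delta^{-52}D_h(x^{(6)})-\lambda\|x''\|,\\
\mathcal N(x)&=\tfrac{\kappa}{512}\,\delta^{277}\|x^{(7)}\|,\\
\mathcal R(x)&=D_T(x)+\delta^{-52}D_h(x^{(6)})+\|x''\|+\|x^{(4)}\|+\mathcal N(x).
\end{aligned}$$
Every term of $\mathcal R$ is nonnegative. We shall show that, up to a small error, $F(\lambda)$ is the least constant $c$ for which $\mathcal A+c\,\mathcal N\ge0$.

Informally, the first term of $\mathcal A$ gathers $x''$ into packets of one sign. The second makes each packet a row of disjoint triangles with base $2$. The third, together with $\mathcal N$, acts as an $L^2$ penalty, which spreads the mass of a packet over many triangles. The next two lemmas make this precise.

**Lemma 4.1.** *For each $x\in\mathcal D$ there is $Y\in\mathcal D$ with $|Y|,|Y'|,|Y''|\le\delta^{-2}$ such that*
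$$\int_\Omega Y^2\le\frac{\kappa\varepsilon^5}{256\,T}\big(F(\lambda)+K\delta\lambda^8\big)|\Omega|+1 \tag{4.2}$$
*for every bounded interval $\Omega$, and*
$$\lambda\|x''\|\le D_T(x)+\varepsilon^{-1}D^+(x'')+\int Yx^{(6)}+K\delta\lambda\big(D_T(x)+\|x''\|+\|x^{(4)}\|\big). \tag{4.3}$$

*Proof.* Write $\beta=x''$, $D=D_T(x)$, $B=\|\beta\|+\|\beta''\|$, $s=-\operatorname{sign}x$ and $\Lambda=\delta^2T=\delta^{-8}$. Note that $\|\beta'\|\le B$.

*Step 1: the packets.* Apply Lemma 3.1 with $\psi=0$ and $m=0$ to $x(T\,\cdot)$ and to $-x(T\,\cdot)$, add the results, and return to the original variable. We obtain a finite set $C_0$ such that the intervals $|t-c|<(1-K\delta)T$, $c\in C_0$, are disjoint and $s$ is a nonzero constant on each. Put $d(t)=\operatorname{dist}(t,C_0)$, with $d=\infty$ if $C_0$ is empty. We also obtain a function $E_0$ with
$$D\ge\int\Big(\frac T2|\beta|-E_0\,s\beta\Big),\qquad0\le E_0\le\frac T2-(1-K\delta)\min(\Lambda,d).$$
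Consequently
$$\int\min(\Lambda,d)\,|\beta|\le(1+K\delta)D,\qquad\int_{s\beta<0}|\beta|\le\frac{2D}T. \tag{4.4}$$

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ where $d\le\Lambda$ and to $0$ where $d\ge2\Lambda$, and with $|\chi'|+|\chi''|\le K/\Lambda$. The functions $f=s\chi\beta$ and $f_0=(1-\chi)\beta$ belong to $\mathcal D$, and $|\beta|=f_++f_-+|f_0|$. By (4.4) and the product rule,
$$\|f_-\|+\|f_0\|\le K\delta^8D,\qquad\|f''\|+\|f_0''\|\le\|\beta''\|+K\delta^8B. \tag{4.5}$$
Apply (3.3) with $\tau=\delta^4$ to $-f$, $f_0$ and $-f_0$. This gives
$$\|\beta'\|\le\int_{f>0}|f'|+K\delta^4(D+B). \tag{4.6}$$

*Step 2: the triangles.* Let $\psi=\varepsilon\big(\lambda-\min(d,\lambda+2)\big)$, so that $|\psi|\le m:=2\varepsilon\lambda\le\delta^2$. By (4.4) and (4.5),
$$\lambda\|\beta\|=\frac1\varepsilon\int\psi|\beta|+\int\min(d,\lambda+2)|\beta|\le\frac1\varepsilon\int\psi f_++(1+K\delta)D .$$
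Let $E$ and $C$ be given by Lemma 3.1 for this $f$ and $\psi$. Combining the last inequality with Lemma 3.1(a) and (4.6), we get
$$\lambda\|\beta\|+\frac1\varepsilon\|\beta'\|\le\frac1\varepsilon\|\beta\|-\frac1\varepsilon\int Ef''+D+K\delta(D+B). \tag{4.7}$$

For $c\in C$ put $b_c=\frac12\big(\lambda-U(d(c))\big)_+$. If $d(c)\le\lambda+1$, then $(\psi*\Delta)(c)=\varepsilon(\lambda-U(d(c)))$. Otherwise $(\psi*\Delta)(c)\le0$. In both cases $\frac12(\psi*\Delta)(c)\le\varepsilon b_c$.

*Step 3: the vertices.* Define
$$Z(t)=\varepsilon^2\sum_{c\in C}(Z_{b_c}*\theta_\delta)\Big(\frac{t-c}\varepsilon\Big).$$
The summands are supported in the disjoint intervals $|t-c|\le2\lambda\varepsilon$. By Lemma 3.2, $|Z|,|Z'|\le1$ and $-\lambda\le Z''\le K\lambda^2/\delta$. Near $c$, with $u=(t-c)/\varepsilon$, we also have $Z''(t)\ge b_c-|u|-\delta$. We claim that
$$0\le\frac E\varepsilon-Z''\le\frac1{2\varepsilon}+K\delta\lambda. \tag{4.8}$$

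The left inequality holds because $E\ge\frac14$ on the support of $Z$. The right inequality holds where $E\le\frac12-\delta^2$, because $\delta^2/\varepsilon\ge\lambda$. At any other point, Lemma 3.1(c) gives
$$\frac E\varepsilon\le\frac1{2\varepsilon}+b_c-(1-K\delta)|u|+K\delta\lambda$$
for the nearby $c\in C$. If $|u|\le2\lambda$, subtract the inequality $Z''\ge b_c-|u|-\delta$. If $|u|>2\lambda$, then $Z''=0$ and $b_c\le(1-K\delta)|u|$. This proves (4.8).

Since $\int f''=0$, it follows that
$$-\frac1\varepsilon\int Ef''=-\int\Big(\frac E\varepsilon-Z''-\frac1{4\varepsilon}\Big)f''-\int Z''f''\le\Big(\frac1{4\varepsilon}+K\delta\lambda\Big)\|f''\|-\int Z''f''.$$
The support of $Z$ lies in $\{d\le\lambda+1\}$, near which $s$ is locally constant and $f=s\beta$. Put $Y=-sZ$. Then $-\int Z''f''=\int Yx^{(6)}$, and (4.7) and (4.5) yield (4.3). The pointwise bounds on $Y$ follow from those on $Z$.

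*Step 4: the $L^2$ bound.* Mollification does not increase the $L^2$ norm. By (3.4), the part of $Y$ near a point $c_0\in C_0$ therefore contributes at most
$$\frac{\kappa\varepsilon^5}{128}\sum_{c\in C}\phi(c-c_0)$$
to $\int Y^2$. After division by $1-K\delta$, the points $c-c_0$ are at mutual distances at least $2$. This division changes each of the $O(\lambda)$ nonzero terms by $O(\delta\lambda^7)$. By Theorem 3.1(a) the contribution is at most $\frac{\kappa\varepsilon^5}{128}(F(\lambda)+K\delta\lambda^8)$, which is less than $\frac12$. An interval $\Omega$ meets at most $(1+K\delta)|\Omega|/(2T)+2$ of these parts. This gives (4.2). ∎

**Lemma 4.2.** *Let $0\le\mu\le1$. Suppose $Y\in\mathcal D$ satisfies $|Y|,|Y'|,|Y''|\le1$ and $\int_\Omega Y^2\le\mu|\Omega|+1$ for every bounded interval $\Omega$. Then, for all $v\in\mathcal D$,*
$$\int Yv\le(1+K\sqrt h)\,h^{-1/2}D_h(v)+\tfrac12h^{5/2}(\mu+K\sqrt h)\|v'\|.$$

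*Proof.* Put $\eta(t)=h^{3/2}Y(ht)$, so that $|\eta^{(j)}|\le h^{3/2+j}$ for $j=0,1,2$. After $v(h\,\cdot)$ is renamed $v$, the assertion becomes
$$\int\eta v\le D_1(v)+\tfrac12h^3\mu\|v'\|+K\sqrt h\,\big(D_1(v)+h^3\|v'\|\big). \tag{4.9}$$
Let $W(t)=\sup_{s\le t}\int_s^t(\eta^2-h^3\mu)$. Then $0\le W\le h^2$, $|W'|\le h^3$, and
$$\int_a^b\eta^2\le h^3\mu(b-a)+W(b)-W(a)\qquad(a<b). \tag{4.10}$$
Define
$$\Xi=\eta v-\tfrac13\eta'v'-\tfrac12(W|v|)' .$$
We have $\int\Xi=\int\eta v+\frac13\int\eta''v$ and $\|v\|\le D_1(v)+\|v'\|$. It therefore suffices to prove (4.9) with $\int\Xi$ on the left. We do so separately on the set $\{v'=0\}$ and on each component of its complement.

Observe that $|\Xi|\le Kh^{3/2}(|v|+|v'|)$. On $\{v'=0\}$ the integrand of $D_1(v)$ is at least $|v|$, so the bound holds there.

Let $(a,b)$ be a component of $\{v'\ne0\}$. Until the end of the proof, integrals are taken over $(a,b)$. Put
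$$L=b-a,\quad R=|v(b)-v(a)|,\quad\sigma=\max_{[a,b]}|v'|,\quad e=\int\big(|v|-|v'|+\tfrac12|v''|\big).$$
We must prove that
$$\int\Xi\le e+\tfrac12h^3\mu R+K\sqrt h\,(e+h^3R). \tag{4.11}$$
Since $\int|v''|\ge2\sigma$ and $\int|v|\ge\sigma^{-1}\int|vv'|$, we have
$$(e+R)^2\ge4\int|vv'|\ge R^2. \tag{4.12}$$
In particular $e\ge0$. If $e>hR$, then $\int(|v|+|v'|)\le e+2R\le3e/h$, and (4.11) follows. Assume from now on that $e\le hR$.

We first show that $v$ is nearly affine on $(a,b)$ and that $L$ is nearly $2$. The function $v$ has a zero in $[a,b]$, since otherwise $\int|vv'|\ge R^2/2$, contrary to (4.12). With $\bar v=\frac12(v(a)+v(b))$ we then have $\int|vv'|=R^2/4+\bar v^2$. Hence
$$4\bar v^2\le2(1+h)Re. \tag{4.13}$$
Also $\sigma\ge R^2/(4\int|v|)\ge R/8$.

Let $p(t)=\min(t-a,b-t)$ and $l=\min(L/2,3/2)$. Integration by parts on each side of the zero of $v$ gives $\int|v|\ge\int p|v'|$. Let $w$ be the primitive of $(1-p)\mathbf 1_{\{p\le l\}}$ that vanishes at the midpoint $t_0$ of $(a,b)$. Since $w'\ge1-p$ and $v'(a)=v'(b)=0$,
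$$e\ge\tfrac12\int|v''|-\int w'|v'|\ge\int\big(\tfrac12-|w|\big)|v''| .$$
Here $|w|=\frac12\left|(1-p)^2-(1-l)^2\right|$ for $p\le l$, and $w=0$ otherwise. So at each point either $p\le l$ and $\frac12-|w|=\frac12p(2-p)+\frac12(1-l)^2$, or $|w|\le\frac18$. In both cases
$$\tfrac12-|w|\ge\tfrac18\big((1-l)^2+\min(p,l)\big).$$
Thus $(1-l)^2\le32e/R\le32h$. It follows that $l=L/2$ and
$$L=2+O\big(\sqrt{e/R}\big),\qquad\int p|v''|\le8e.$$
By Green's formula, $v$ differs from its chord over $[a,b]$ by at most $8e$.

Now replace $v$ by its chord in $\int\eta v$ and expand $\eta$ at $t_0$. With $R^*=v(b)-v(a)$ we get
$$\int\eta v=L\eta(t_0)\bar v+\frac{L^2}{12}R^*\eta'(t_0)+O(h^{3/2}e+h^{7/2}R),\qquad\int\eta'v'=R^*\eta'(t_0)+O(h^{7/2}R).$$
Put $\rho=\sqrt h\,(e+h^3R)$, and note that $h^2\sqrt{Re}\le\rho$. Since $L^2/12=\frac13+O(\sqrt{e/R})$, inequality (4.13) gives
$$\int\big(\eta v-\tfrac13\eta'v'\big)\le|\eta(t_0)|\sqrt{2Re}+O(\rho)\le e+\tfrac12\eta(t_0)^2R+O(\rho).$$
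Finally, $|v(a)|$ and $|v(b)|$ differ from $R/2$ by $|\bar v|=O(\sqrt{Re})$. By (4.10),
$$\tfrac12\eta(t_0)^2R=\frac R4\int\eta^2+O(\rho)\le\tfrac12h^3\mu R+\tfrac12\Big[W|v|\Big]_a^b+O(\rho).$$
The last two displays prove (4.11). ∎

**Theorem 4.1 (Weak Duality).** *Under (4.1), every $x\in\mathcal D$ satisfies*
$$\mathcal A(x)+F(\lambda)\mathcal N(x)\ge-K\delta\lambda^8\,\mathcal R(x).$$

*Proof.* Take $Y$ from Lemma 4.1. Apply Lemma 4.2 to $\delta^2Y$ and $v=x^{(6)}$, with $\mu=\frac\kappa{256}\delta^{29}(F(\lambda)+K\delta\lambda^8)$. As $\sqrt h=\delta^{50}$, this gives
$$\int Yx^{(6)}\le(1+K\delta)\,\delta^{-52}D_h(x^{(6)})+\big(F(\lambda)+K\delta\lambda^8\big)\mathcal N(x).$$
Substitute this in (4.3). ∎

**Theorem 4.2 (Approximate Strong Duality).** *Assume (4.1), with $\nu$ an integer. There is $x\in\mathcal D$ with*
$$\mathcal N(x)=1,\qquad\mathcal A(x)+F(\lambda)\le K\delta\lambda^8,\qquad\mathcal R(x)\le K\lambda^8 .$$

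*Proof.* Put $b_i=\frac12(\lambda-U(2i))_+$, $a_i=\frac12\int\gamma_{b_i}$ and
$$S=\kappa\sum_{i\in\mathbb Z}b_i^7=\frac{\kappa F(\lambda)}{128}.$$
Only $O(\lambda)$ of the $a_i$ are nonzero, and $a_i=O(\lambda^6)$.

*Step 1: one packet.* Let $w=\delta^2$. Define the compactly supported function $f_i$ by
$$f_i''(t)=a_i\big[\theta_w(t-1+w)+\theta_w(t+1-w)\big]-\varepsilon^{-1}\gamma_{b_i}(t/\varepsilon).$$
It is even, supported in $[-1,1]$ and nonincreasing on $[0,1]$, and $\|f_i-a_i\Delta\|=O(\delta^2a_i)$. Moreover
$$\|f_i\|=\tfrac12\int t^2f_i''=a_i(1-w)^2+O(\delta^4a_i),$$
$$\|f_i'\|=2f_i(0)=\int|t|f_i''=2a_i(1-w)-\varepsilon\int|u|\gamma_{b_i},\qquad\|f_i''\|=4a_i .$$
Hence $\varepsilon^{-1}D^+(f_i)=\int|u|\gamma_{b_i}+O(\delta a_i)$.

Let $g(t)=\sum_if_i(t-2i)$. We have $a_i(U(2i)-\lambda)=-b_i\int\gamma_{b_i}$, so (3.4) gives
$$\int(|t|-\lambda)g+\varepsilon^{-1}D^+(g)=-S+O(\delta\lambda^8), \tag{4.14}$$
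$$\int|g^{(4)}|^2=\varepsilon^{-5}S+O(w^{-5}\lambda^{13})=\varepsilon^{-5}S\,(1+O(\delta)). \tag{4.15}$$
The function $g^{(4)}$ is Lipschitz, with $|g^{(4)}|\le\delta^{-10}$ and $|g^{(5)}|\le\delta^{-13}$.

*Step 2: a train of packets.* For $4T$-periodic functions, let $\|\cdot\|$ temporarily denote half the integral of the modulus over a period. Call $u$ $2\tau$-antiperiodic if $u(t+2\tau)=-u(t)$. A continuous function of this kind has a unique $2\tau$-antiperiodic primitive, which is bounded by $\tau\sup|u|$.

Let $y$ be the $2T$-antiperiodic function with $y''=g$ on $[-T,T]$. On that interval $y$ is even and convex, and it vanishes at the ends. Therefore
$$\|y\|=\tfrac12\int(T^2-t^2)g,\qquad\|y'\|=\int(T-|t|)g,\qquad D_T(y)=\int\Big(|t|-\frac{t^2}{2T}\Big)g .$$
By (4.14),
$$D_T(y)+\varepsilon^{-1}D^+(y'')-\lambda\|y''\|=-S+O(\delta\lambda^8). \tag{4.16}$$
Also $D_T(y)+\|y''\|+\|y^{(4)}\|=O(\lambda^8)$.

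*Step 3: a fast oscillation.* Let $v_1$ be the piecewise linear interpolant of $y^{(6)}$ at the nodes $2kh$, $k\in\mathbb Z$. It is $2T$-antiperiodic because $T/h$ is an integer, and $v_1-y^{(6)}=O(\delta^{87})$. Let $v_2$ be piecewise linear with values $(-1)^k\Theta$ at the nodes, where $\Theta=\delta^{-167}$. It is $2h$-antiperiodic.

Let $X$ be the sum of the sixth antiperiodic primitives of $v_1$ and $v_2$. Then $X$ has period $4T$, and for $j\le4$,
$$|X^{(j)}-y^{(j)}|\le K\delta^{87}T^6+\Theta h^2=O(\delta^{27}).$$
The weights of these derivatives in $\mathcal A$ and $\mathcal R$, and the length of the period, are $O(T)$. So (4.16) and the bound following it remain true with $X$ in place of $y$.

Put $v=X^{(6)}=v_1+v_2$, and let $\|v''\|$ be computed from the total variation of the measure $v''$. The node values $V_k$ of $v$ alternate in sign, and $R_k=|V_{k+1}-V_k|=2\Theta(1+O(\delta))$. Write $\sum$ for half the sum over a period. Then
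$$\frac1h\|v\|=\sum\frac{V_k^2+V_{k+1}^2}{R_k},\qquad\|v'\|=h\|v''\|=\sum R_k=\frac{2T\Theta}h(1+O(\delta)).$$
On the $k$-th interval between nodes, $V_k+V_{k+1}=2y^{(6)}+O(\delta^{87})$. Using (4.15) we find
$$D_h(v)=\sum\frac{(V_k+V_{k+1})^2}{2R_k}=\frac{\varepsilon^{-5}S}{2\Theta h}(1+O(\delta)).$$
With the chosen exponents,
$$\delta^{-52}D_h(v)=\frac S2(1+O(\delta)),\qquad\mathcal N(X)=\frac\kappa{256}(1+O(\delta)).$$
Thus $\mathcal R(X)=O(\lambda^8)$ and
$$\mathcal A(X)+F(\lambda)\mathcal N(X)=-S+\frac S2+\frac S2+O(\delta\lambda^8)=O(\delta\lambda^8).$$

*Step 4: compact support.* A sufficiently fine mollification changes the nine periodic norms arbitrarily little, so we may take $X$ smooth. Put $x_\ell(t)=\theta(t/\ell)X(t)$. As $\ell\to\infty$, the number $\ell^{-1}J_j(x_\ell)$ tends to the mean value of $|X^{(j)}|$. For large $\ell$, a positive multiple of $x_\ell$ has the required properties. ∎

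We now replace $F$ by the polynomial $\bar F$ and define
$$\mathcal L_{\lambda,\nu}=\mathcal A+\big(\bar F(\lambda)-\nu^{-3}\big)\mathcal N+\nu^{-12}\mathcal R=\sum_{j=0}^8c_j(\lambda,\nu)J_j. \tag{4.17}$$
The coefficients $c_j$ are explicit elements of $\mathbb Q[\lambda,\nu,\nu^{-1}]$.

**Theorem 4.3 (Detection of Integers).** *Let $\nu\ge\nu_0$, $1\le\lambda\le\nu$ and $n\ge1$.*

(a) *If $\mathcal L_{\lambda,\nu}(x)<0$ for some $x\in\mathcal D(\mathbb R,\mathbb R^n)$, then $\operatorname{dist}(\lambda,2\mathbb Z)<1/\nu$.*

(b) *If $\lambda$ is an even integer and $\nu$ is an integer, then $\mathcal L_{\lambda,\nu}(x)<0$ for some $x\in\mathcal D$.*

*Proof.* (a) The Euclidean norm of a vector $z$ is a constant multiple of the average of $|e^\top z|$ over unit vectors $e$. Hence $\mathcal L_{\lambda,\nu}(e^\top x)<0$ for some $e$, and we may assume $n=1$. Since $K\delta\lambda^8\le\nu^{-12}$, Theorem 4.1 gives
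$$0>\mathcal L_{\lambda,\nu}(x)\ge\big(\bar F(\lambda)-F(\lambda)-\nu^{-3}\big)\mathcal N(x).$$
By Theorem 3.1(b), $\operatorname{dist}(\lambda,2\mathbb Z)^2<\nu^{-3}$.

(b) Here $\bar F(\lambda)=F(\lambda)$. The function of Theorem 4.2 therefore satisfies
$$\mathcal L_{\lambda,\nu}(x)\le K\nu^{-13}-\nu^{-3}+K\nu^{-4}<0 .\qquad∎$$

## 5. Undecidability

To encode nine integers in a single function, we use the fact that disjoint blocks of derivatives can be prescribed independently, up to scaling and an arbitrarily small error.

**Lemma 5.1.** *Let $x\in\mathcal D(I,\mathbb R)$, $y\in\mathcal D$, and let $k\ge0$ be an integer. For large $\omega$ there are $x_\omega\in\mathcal D(I,\mathbb R)$ such that, as $\omega\to\infty$,*
$$J_i(x_\omega)\to J_i(x)\quad(0\le i<k),\qquad\omega^{-j-1/2}J_{k+j}(x_\omega)\to J_j(y)\quad(j\ge0).$$

*Proof.* Let $\ell$ exceed the diameter of the support of $y$. The finite difference
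$$2^{-k}\sum_{i=0}^k(-1)^i\binom ki\,y(t-i\ell)$$
is the $k$-th derivative of some $u\in\mathcal D$. Its terms have disjoint supports, so $J_{k+j}(u)=J_j(y)$. Choose $t_0\in I$ outside the support of $x$, and put
$$x_\omega(t)=x(t)+\omega^{3/2-k}u\big(\omega(t-t_0)\big).$$
For large $\omega$ this function belongs to $\mathcal D(I,\mathbb R)$, and $J_i(x_\omega)=J_i(x)+\omega^{i-k+1/2}J_i(u)$ for all $i$. ∎

**Theorem 5.1.** *Fix a nonempty open interval $I$ and an integer $n\ge1$. No algorithm decides, given $P\in\mathbb Z[M_0,\dots,M_{161}]$, whether*
$$P\big(\|x\|,\|x'\|,\dots,\|x^{(161)}\|\big)\ge0\qquad\text{for all }x\in\mathcal D(I,\mathbb R^n).$$
*More precisely, from $Q\in\mathbb Z[z_1,\dots,z_9]$ one can compute such a polynomial $P_Q$, independent of $I$ and $n$, that is valid if and only if $Q$ has no zero in positive integers.*

*Proof.* Write $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_9)$. From the coefficients of $Q$ we compute an integer $N\ge\nu_0$ such that the polynomial
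$$\nu(\boldsymbol\lambda)=N(\lambda_1+\dots+\lambda_9)^{1+\deg Q}$$
has the following property:
$$|Q(z)-Q(\boldsymbol\lambda/2)|<\tfrac12\quad\text{if }\lambda_i\ge1\text{ and }|2z_i-\lambda_i|<1/\nu(\boldsymbol\lambda)\text{ for all }i. \tag{5.1}$$
The mean value theorem provides such an $N$.

For positive $M_0,\dots,M_{161}$ define
$$\rho_m=\frac{M_{78+3m}\,M_{80+3m}}{M_{79+3m}^2}\qquad(1\le m\le27).$$
For $1\le i\le9$ put
$$\lambda_i=1+\rho_i,\qquad\ell_i=\sum_{j=0}^8c_j\big(\lambda_i,\nu(\boldsymbol\lambda)\big)\,\rho_{9+i}^{-j}\,M_{9i-9+j},$$
and let
$$\Pi=4Q(\boldsymbol\lambda/2)^2+\sum_{i=1}^9\Big(1+\frac{\ell_i}{\rho_{18+i}}\Big)^2-1 .$$
Multiply $\Pi$ by a suitable power of $\nu(\boldsymbol\lambda)$, a monomial and a positive integer. This produces an integer polynomial $P_Q$ that vanishes at the origin and has the sign of $\Pi$ on the open positive orthant. All $J_i(x)$ are positive when $x\ne0$. Hence $P_Q$ fails to be valid exactly when $\Pi<0$ at $M_i=J_i(x)$ for some $x\neq0$.

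Suppose that this happens. Then $|Q(\boldsymbol\lambda/2)|<\frac12$ and every $\ell_i$ is negative. The function $y_i(t)=x^{(9i-9)}(t/\rho_{9+i})$ satisfies
$$\mathcal L_{\lambda_i,\nu(\boldsymbol\lambda)}(y_i)=\rho_{9+i}\,\ell_i<0 .$$
By Theorem 4.3(a) there are integers $z_i$ with $|2z_i-\lambda_i|<1/\nu(\boldsymbol\lambda)$. They are positive because $\lambda_i>1$. By (5.1), the integer $Q(z)$ has modulus less than $1$, so it is zero.

Conversely, let $Q(z)=0$ with positive integers $z_i$. Then $\nu=\nu(2z)$ is an integer, and Theorem 4.3(b) gives $y_i\in\mathcal D$ with $\mathcal L_{2z_i,\nu}(y_i)<0$. Starting from $x=0$, apply Lemma 5.1 for $i=1,\dots,9$ in turn, with $k=9i-9$, $y=y_i$ and $\omega=\omega_i\ge1$. At the $i$-th step, the number
$$\ell_i^0=\sum_{j=0}^8c_j(2z_i,\nu)\,\omega_i^{-j}J_{9i-9+j}(x)$$
tends to $-\infty$ as $\omega_i\to\infty$, while the earlier such numbers change arbitrarily little. We can therefore arrange that $\ell_i^0<-1$ for all $i$.

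Regard $\Pi$ as a continuous function of $M_0,\dots,M_{80}$ and $\rho_1,\dots,\rho_{27}$. It equals $-1$ when $M_j=J_j(x)$ for $j\le80$ and
$$\rho_i=2z_i-1,\qquad\rho_{9+i}=\omega_i,\qquad\rho_{18+i}=-\ell_i^0\qquad(1\le i\le9). \tag{5.2}$$
All the values in (5.2) are at least $1$. It remains to approximate them.

The ratio $J_0(y)J_2(y)/J_1(y)^2$ is continuous on the connected set $\mathcal D\setminus\{0\}$. As $\omega\to\infty$, it tends to $1$ for $y=\theta(t)\sin\omega t$ and to $\infty$ for $y=\theta(t)(1+\omega^{-3/2}\sin\omega t)$. It therefore takes every value in $(1,\infty)$. Applying Lemma 5.1 with $k=81,84,\dots,159$, we can bring $\rho_1,\dots,\rho_{27}$ arbitrarily close to the values (5.2), while changing $J_0(x),\dots,J_{80}(x)$ arbitrarily little. Then $\Pi<0$. Multiplying $x$ by a unit vector gives the required function in $\mathcal D(I,\mathbb R^n)$.

The undecidability now follows from Lemma 2.1. ∎

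## 6. Related Problems

Nine norms are already enough to exclude a description of the attainable set by finitely many algebraic conditions.

**Corollary 6.1.** *Let $I=\mathbb R$ and $r\ge8$. The set $\mathbb Z$ is first-order definable in $(\mathbb R,+,\cdot,<,\mathcal K_r)$. In particular, $\mathcal K_r$ is not semialgebraic, and it is not definable in any o-minimal expansion of the real field. The same holds for its closure.*

*Proof.* Consider the set of $\lambda\ge1$ such that, for arbitrarily large real $\nu$, some $M\in\mathcal K_r$ satisfies $\sum_{j\le8}c_j(\lambda,\nu)M_j<0$. By Theorem 4.3 this is the set of positive even integers. The inequality is strict, so $\mathcal K_r$ may be replaced by its closure. ∎

Next consider the fractional problem
$$\textbf{(FP)}\qquad\text{Minimize }\ \frac{P_1(J_0(x),\dots,J_{161}(x))}{P_2(J_0(x),\dots,J_{161}(x))}\qquad\text{subject to }x\in\mathcal D(I,\mathbb R^n),\ x\ne0,$$
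where $P_1$ and $P_2$ are nonzero polynomials with nonnegative integer coefficients.

**Corollary 6.2.** *The set of instances of* (FP) *whose infimum is at least $1$ is not recursively enumerable. Consequently, any correct system of finite, algorithmically checkable dual certificates misses some instance in which this bound is true.*

*Proof.* Write $P_Q=P_1-P_2$ with $P_1,P_2$ as above. The infimum is at least $1$ exactly when $Q$ has no zero in positive integers. The polynomials that have such a zero can be enumerated, so by Lemma 2.1 the others cannot. A complete system of certificates would enumerate them. ∎

**Remark.** The corresponding question for $L^2$ norms on the line is decidable. By Plancherel's theorem, the closure of the set of vectors $(\int|x^{(j)}|^2)_{0\le j\le r}$ is the closed convex cone generated by $(1,s,\dots,s^r)$, $s\ge0$. This cone is semialgebraic by Carathéodory's theorem, and Tarski's algorithm [13] applies for every $r$.

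## 7. Conclusion

A dual bound and a matching construction have been obtained for a family of weighted sums of the square root objectives $J_0,\dots,J_8$. The critical weight is, up to a controlled error, a polynomial minus a periodic Bernoulli function. This periodic term makes polynomial inequalities between $L^1$ norms of derivatives undecidable at order $161$. On the line, it also rules out a semialgebraic answer to Kolmogorov's problem in $L^1$ from order $8$ onward.

No attempt has been made to minimize these two orders. The reduction uses nonlinear polynomials, so it leaves open the decidability of linear inequalities $\sum c_jJ_j\ge0$ with rational coefficients. The proof is specific to $L^1$ and makes no assertion about $L^p$ for $1<p\le\infty$, $p\ne2$.
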